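# Two cortices but few wires: Recurrent learning aligns a linear model of the olfactory cortices through a fixed random commissure

Claude

*Autonomous unpublished manuscript*

## Abstract

Olfactory cortical neurons respond similarly to an odor whichever nostril receives it. The existing theory attributes this to learned connections between the hemispheres, and needs order $nm$ of them for $n$ cortical neurons and $m$ glomeruli. We prove that in a linear rate model with Gaussian input weights, order $m$ crossing synapses suffice, and that they can be random and never learn. Alignment comes from sparse Hebbian connections within each cortex, trained on white odors while their own transmission is negligible. The order-$m$ result concerns noise-free pattern completion from a brief cue. For this protocol we find the limiting alignment in closed form, also with noise, and a sharp threshold at $m$ recurrent synapses per neuron for recall times up to $\log^2 n$. With all pathways active, a suitable recurrent gain gives a stable, asymptotically perfectly aligned steady state with $m\,\mathrm{polylog}\,n$ crossing synapses. With many more than $m\log n$ recurrent synapses per neuron, gradient learning extends pattern completion to every bounded nondegenerate odor distribution. These results assume that $m$ and the number of crossing synapses lie between $n^c$ and $n^{1-c}$. Conversely, no linear circuit on a fixed wiring diagram reproduces the bulb-driven code in its contralateral steady state with $o(m)$ crossing synapses or $o(nm)$ synapses in total.

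## I. Introduction

An animal has to recognize a smell no matter which nostril picks it up. In mammals each olfactory bulb (OB) projects to the olfactory cortex (OC) on its own side. These projections are largely disordered, so the two cortices start from unrelated codes for the same odor. Nevertheless, Grimaud et al. [1] found that single OC neurons in mice have matching tuning for the two nostrils. They concluded that purely random connections cannot explain this bilateral alignment. They proposed that Hebbian plasticity structures the connections between the hemispheres, which we call the commissure.

Liu, Qin, Murthy and Tu [2] made this proposal quantitative. Suppose there are $m$ glomeruli, $n$ neurons per cortex and $S$ Hebbian crossing synapses in each direction. For large $m$, their formula for the alignment level $a$ reads

$$a^2\approx\frac{S}{S+nm}.\tag{1}$$

Every neuron thus needs order $m$ crossing synapses. Their model has no connections within a cortex, whereas the real OC has many, which are thought to support pattern completion [3,4]. Liu et al. left open what these recurrent connections contribute, and suggested that they might permit a sparser or less structured commissure.

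We prove a strong form of both suggestions. Once recurrent synapses learn, the commissure can be smaller by a factor of order $n$ and needs no structure at all. Matched tuning therefore does not by itself imply that the crossing synapses were learned.

Several ingredients have precedents. A storage capacity proportional to the number of synapses per neuron is classical for diluted networks of discrete patterns [5]. Bordenave, Coste and Nadakuditi [6] determined when a low-rank matrix remains visible in the spectrum after asymmetric random masking. Our threshold and the factor $1-\theta$ below agree with their formulas, although their theorem does not reach our regime of polynomially growing rank and degree. Communication through a few random fibers with a learned decoder was proposed for sparse signals in [7]. None of these works treats the alignment of two representations.

After defining a linear model with Gaussian input weights, we present four findings:

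1. Under pattern completion, order $m$ fixed crossing synapses give alignment in the absence of noise, provided each neuron has more than $m$ Hebbian recurrent synapses.
2. The steady state of the full circuit also aligns, at a suitable gain and at the price of logarithmic factors.
3. Stochastic gradient descent (SGD), with somewhat more recurrent synapses, removes the assumption of white odors from the first finding.
4. No choice of weights in a linear circuit with fixed wiring reproduces the bulb-driven code with $o(m)$ crossing synapses or $o(nm)$ synapses overall.

The proofs are in the Supplementary materials.

## II. Model setup, training and testing

We add a recurrent term to the linearized dynamics of [2]:

$$\begin{aligned}\tau\dot r_A&=-r_A+W_Ax_A+G_{AB}r_B+gJ_Ar_A,\\ \tau\dot r_B&=-r_B+W_Bx_B+G_{BA}r_A+gJ_Br_B.\end{aligned}\tag{2}$$

Here $r_A,r_B\in\mathbb R^n$ are cortical rates, $x_A,x_B\in\mathbb R^m$ are OB responses, and $g$ is the recurrent gain. Unless stated otherwise odors are white: $x\sim\mathcal N(0,I/m)$.

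The commissure is drawn once and never changes. Each neuron is independently a *receiver* with probability $S/n$. Each receiver gets one synapse of weight $\sqrt f$ from a *sender* on the other side, where $f\in(0,1]$ is fixed. Senders are drawn uniformly without replacement from the non-receivers. The entries of $W_A,W_B$ are independent centered Gaussians, of variance $1-f$ in the rows of receivers and $1$ elsewhere. All neurons thus have the same total input variance.

Each recurrent synapse $j\to i$, with $i\ne j$, is present independently with probability $K/n$. We write $\hat J$ for this mask, and omit the side label when only one side is involved.

During training both nostrils receive the same odor. We assume that recurrent input is negligible at this stage, as the analysis in [2] assumes for its own plastic pathway. Cholinergic suppression of recurrent transmission is one possible mechanism [8]. Since no sender is a receiver, the activity is

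$$r_B=U_Bx,\qquad U_B=W_B+H_B,\qquad H_B=G_{BA}W_A,$$

and likewise on side A. Only the recurrent synapses learn, by the rule of [2]:

$$\Delta J=\eta\,(rr^\top-\beta J)\odot\hat J.$$

As in [2], we work with the stationary mean, around which fluctuations vanish as $\eta\to0$. Absorbing its scale into $g$ gives the Hebbian solution

$$J=\frac1K\,\hat J\odot UU^\top.\tag{3}$$

To test the network we give an odor to one nostril and record on side B. The response is $r^{\rm ip}$ when $(x_A,x_B)=(0,x)$ and $r^{\rm ct}$ when $(x_A,x_B)=(x,0)$. The bilateral alignment level $a$ is the mean of $\cos(r^{\rm ip},r^{\rm ct})$ over test trials. We use two protocols.

- **Pattern completion.** As in an associative memory [9], the input sets the initial state and is then switched off. The cue is $h^{\rm ip}=W_Bx$ or $h^{\rm ct}=H_Bx$, plus independent $\mathcal N(0,\sigma^2)$ noise in every neuron. After a time $t\tau$ without bulbar or commissural input, the response is $e^{t(J-I)}h$. A gain other than $g=1$ only rescales time and amplitude.
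- **Steady state.** All pathways stay on, and the response is the fixed point of (2).

Throughout, $c>0$ is fixed and $n\to\infty$ with

$$n^c\le m,\;S\le n^{1-c}.$$

For Hebbian learning the load $\theta=m/K$ is fixed. Limits and $o(1)$ terms are in probability.

## III. Results

### A. Order $m$ unlearned crossing synapses suffice: an exact law and a sharp threshold

**Theorem 1.** *Consider pattern completion with the Hebbian weights (3).*

*(a) Let $\theta<1$, let $\sigma$ be bounded, and let $\log(n/m)/(1-\sqrt\theta)\le t\le\log^2n$. Then*

$$a=\left[1+\frac{m}{1-\theta}\cdot\frac{fS+\sigma^2n}{(fS)^2}\right]^{-1/2}+o(1).\tag{4}$$

*All $m$ singular values of the noise-free map $x\mapsto r^{\rm ip}$ equal $(1+o(1))\sqrt{n/(1-\theta)}$.*

*(b) Let $\theta>1$ and $0\le t\le\log^2n$. Then $a\le o(1)$ for $\sigma=0$.*

Without noise, (4) becomes

$$a^2=\frac{fS}{fS+mK/(K-m)}+o(1).\tag{5}$$

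This has the form of (1), but $n$ has disappeared. The statement about singular values shows that angles between odors are preserved, so alignment does not come from a collapse of the code.

The mechanism has two parts. First, the commissural input is part of a receiver's activity during training. The recurrent synapses therefore learn what that input means, however arbitrary it is. The overlap $U^\top H$ between the learned patterns and the contralateral cue is essentially a sample covariance of $S$ vectors in $m$ dimensions. It is close to a multiple of the identity when $S\gg m$.

Second, $J$ sustains $m$ modes with eigenvalues near $1$, while its other eigenvalues lie within radius about $\sqrt\theta$. For $K>m$ these other modes decay, and the cue spreads from the receivers to the whole cortex.

As an illustration, take the mouse values used in [2]: $m=3700$, $n=5\times10^5$ and $a=0.31$. Equation (1) requires about $2\times10^8$ crossing synapses. With $K=2m$ and $f=1/2$, the asymptotic formula (5) requires about $1600$. If every neuron also has noise as large as a typical odor response ($\sigma=1$), then (4) requires about $4\times10^4$.

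### B. Alignment persists when all pathways stay on

Switching off the input is convenient but not essential.

**Theorem 2.** *Consider the steady state of (2) with the Hebbian weights (3).*

*(a) Let $\theta<1$. There is a constant $C_0$ such that, if $g=1-\epsilon$ with*

$$(\log n)^{C_0}\max\left(\sqrt{m/n},\,S/n\right)\le\epsilon\le(\log n)^{-C_0}\sqrt{S/n},\tag{6}$$

*then the circuit is stable with probability tending to one, and*

$$r^{\rm ct}=\frac{fS}{n\epsilon}\left(r^{\rm ip}+o(|r^{\rm ip}|)\right).$$

*In particular $a\to1$. The matrix $V_B$ defined by $r^{\rm ct}=V_Bx$ satisfies $\cos(V_B,W_B)\to\sqrt{1-\theta}$, where matrices are compared as vectors. For large $n$, the range (6) is nonempty whenever $S\ge m(\log n)^{4C_0}$.*

*(b) Let $\theta>1$ and fix $0<g<1/\sqrt\theta$. Then the circuit is stable with probability tending to one, and $a\to0$.*

The upper limit in (6) makes the completed pattern dominate the direct input to the receivers. The lower limit keeps the amplified modes, and the loop between the hemispheres, stable.

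### C. SGD removes the dependence on odor statistics

Liu et al. also asked what happens for correlated or sparse odors. In the recurrent circuit their SGD rule gives a simple answer. It reads

$$\Delta J=\eta\,\big[(r-Jr)r^\top\big]\odot\hat J,\qquad r=Ux.\tag{7}$$

This is the classical delta rule [10]. Its error compares a neuron's rate with that neuron's own summed recurrent input, a quantity that a dendrite could supply [11].

**Theorem 3.** *Suppose $K\le n/2$ and $K/(m\log n)\to\infty$. Draw training odors independently from any bounded distribution with nonsingular second-moment matrix. With probability tending to one over the network, rule (7) started at $J=0$ converges almost surely for all sufficiently small constant $\eta>0$. The limit does not depend on the distribution.*

*With these weights, noise-free pattern completion for any $t\ge2\log(n/m)$ gives*

$$a=\left(\frac{fS}{fS+m}\right)^{1/2}+o(1)$$

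*for every distribution of nonzero test odors chosen independently of the network.*

### D. No learning rule avoids order $m$ crossing synapses or order $nm$ synapses in total

Now allow any wiring diagram on the $2n$ cortical neurons. Let $\mathcal J$ be any real weight matrix supported on it with $I-\mathcal J$ invertible. The contralateral steady state is $V_Bx$, where

$$(I-\mathcal J)\begin{pmatrix}V_A\\V_B\end{pmatrix}=\begin{pmatrix}W_A\\0\end{pmatrix}.\tag{8}$$

The quantity $\cos(V_B,W_B)$ is the weight alignment level of [2]. It measures how well the contralateral response reproduces the bulb-driven code.

**Theorem 4.** *Fix $W_A$ and a wiring diagram with $1\le T\le nm$ synapses, at most $S$ of which run from A to B. Let $W_B$ be an independent standard Gaussian matrix. With probability at least $1-e^{-T}-o(1)$, every choice of weights with $V_B\ne0$ satisfies*

$$\cos^2(V_B,W_B)\le\min\left\{(1+o(1))\frac Sm,\;\;C\frac{T}{nm}\log\frac{2nm}{T}\right\},$$

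*where $C$ is an absolute constant.*

The weights may have unlimited precision and may be chosen with full knowledge of $W_B$. For a weight alignment level bounded away from zero, the circuit of Theorem 2 is therefore optimal up to a constant in total synapses and up to logarithms in crossing synapses. (Rescaling the $o(n)$ receiver rows of $W_B$ changes the cosine by only $o(1)$.)

A rank bound applies to pattern completion too. Noise-free contralateral responses lie in a subspace of dimension at most $(1+o(1))S$. An angle-preserving ipsilateral code then forces $a^2\le(1+o(1))S/m$, so the scaling in (5) cannot be improved.

## IV. Discussion

The requirement of order $m$ synapses per neuron found in [2] turns out to hold for all linear circuits with fixed wiring that reproduce the bulb-driven code. But it constrains the total number of synapses, and almost none of them need to cross the midline. Recurrence moves the cost from long wires to local ones.

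The two explanations of matched tuning can be separated experimentally. With a learned commissure, a neuron's crossing input is tuned like its OB input, and alignment survives a block of recurrent transmission on the recorded side. In our circuit the two inputs are independent, and such a block abolishes alignment. Most neurons with aligned responses receive no crossing synapse at all. The two mechanisms could also coexist.

The results have several limitations. The neurons are linear, the OB weights are dense and Gaussian, and the recurrent weights ignore Dale's principle. Learning with strong recurrent transmission is not treated. The contralateral response is weaker than the ipsilateral one, as it is in the regime analyzed in [2]. Failure for $K<m$ is proved only for the times and gains stated. The numerical examples evaluate limiting formulas, and finite-size corrections have not been measured.

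Nothing in the argument is specific to smell. It suggests that other areas driven by common low-dimensional variables could also agree on a code through a thin, unstructured tract, provided each learns its own recurrent connections.

# Supplementary materials

## Appendix A: Notation and tools

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put $\ell=\log n$ and

$$\mu=\sqrt{m/n},\qquad\mu_*=\mu+m^{-1/2},\qquad\kappa=\sqrt{S/n},\qquad\phi=fS/n.$$

These four quantities are bounded by a negative power of $n$.

We write $X\prec b$ if there is a $C$ such that, for every $A$ and all large $n$, $|X|\le\ell^Cb$ with probability at least $1-n^{-A}$. A term $O_\prec(b)$ is a scalar, vector or matrix whose norm is $\prec b$. Such bounds can be imposed on polynomially many quantities at once. We ignore the event, of probability $e^{-\Omega(S)}$, that a side has more than $2S$ receivers.

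Let the columns of $D$ and $E$ be the coordinate vectors of the receivers and senders of a side, ordered so that $G_{BA}=\sqrt f\,D_BE_A^\top$. Rotating the two independent Gaussian inputs of each receiver gives

$$H=DD^\top\big(fU+\sqrt{f(1-f)}\,\Xi\big).\tag{A1}$$

On each side, $U$ and $\Xi$ are standard Gaussian matrices, and $U$, $\Xi$, $\hat J$ and the commissural wiring are independent. Let $u_i$ be the rows of $U$ and $Q=U/\sqrt n$. Standard Gaussian concentration gives

$$\|Q^\top Q-I\|\prec\mu,\qquad|U_{ik}|\prec1,\qquad|\langle u_i,u_j\rangle-m\delta_{ij}|\prec\sqrt m.\tag{A2}$$

We use two matrix inequalities.

**Matrix Chernoff [12].** Let $X_j$ be independent positive semidefinite $d\times d$ matrices with $\|X_j\|\le L$, and let $X=\sum_jX_j$. For $0<\delta<1$ and $u\ge6\|\mathbb EX\|$,

$$\mathbb P\big(\lambda_{\min}(X)\le(1-\delta)\lambda_{\min}(\mathbb EX)\big)\le d\,e^{-\delta^2\lambda_{\min}(\mathbb EX)/2L},\qquad\mathbb P(\|X\|\ge u)\le d\,2^{-u/L}.$$

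**Matrix Efron–Stein [13, Theorem 4.2].** Let $X$ be a square-integrable Hermitian function of independent variables $Z_j$, and let $X^j$ be its value after resampling $Z_j$. Put $V=\frac12\sum_j\mathbb E[(X-X^j)^2\mid Z]$. In Schatten norms, for integers $p\ge1$,

$$\big(\mathbb E\|X-\mathbb EX\|_{2p}^{2p}\big)^{1/2p}\le\sqrt{2(2p-1)}\,\big(\mathbb E\|V\|_p^p\big)^{1/2p}.$$

A non-Hermitian $X$ is handled through its Hermitian dilation.

## Appendix B: The sparse Hebbian matrix

In this appendix we condition on a $U$ satisfying (A2), so only the mask is random. Write

$$J=QQ^\top+\sqrt\theta\,Y-\Delta,\qquad Y_{ij}=\frac{(\hat J_{ij}-K/n)\langle u_i,u_j\rangle}{\sqrt{Km}}\quad(i\ne j),$$

with $Y_{ii}=0$ and $\Delta=\operatorname{diag}(|u_i|^2/n)$. Then $\|\Delta\|\le2\mu^2$.

The entries of $Y$ are independent and centered, with variances $v_{ij}=(1-K/n)\langle u_i,u_j\rangle^2/(nm)$ off the diagonal. By (A2), there are deterministic bounds $|Y_{ij}|\le\alpha\prec m^{-1/2}$ and $v_{ij}\le v_*\prec1/n$. Every row sum and column sum of $(v_{ij})$ is $1+O_\prec(\mu_*)$.

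### 1. Counting walks

The following count is in the style of [14,15]. A step $i\to j$ carries the factor $Y_{ij}$, and the weight of a family of walks is the product over all its steps.

**Lemma 1.** *Fix $q$ positive lengths with sum $N\le\ell^6$. Consider families of $q$ walks of these lengths, with prescribed coincidences among their endpoints that make the union connected. Pin one endpoint at a given index. For large $n$, the sum of $|\mathbb E(\text{weight})|$ over these families is at most $4N^{80q}$. The families whose graph contains an undirected cycle contribute at most $4v_*N^{80q+48}$.*

Here the graph consists of the distinct directed edges used. Two opposite edges count as a cycle.

*Proof.* Only loop-free families that use each edge at least twice contribute. Suppose the graph has $h+1$ vertices and $h+\gamma$ edges. Put $d=N-2h$, so that $d\ge2\gamma\ge0$. Label the vertices in order of first appearance, and call the resulting labelled family a *shape*.

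Call a vertex *special* if it is an endpoint of a walk or has degree at least three. Every other vertex has exactly one incoming and one outgoing edge. We have $\sum(\deg-2)=2\gamma-2$, and at most $2q$ vertices have degree one. Hence vertices of degree at least three have total degree at most $6\gamma+6q$, and special vertices have total degree at most $6\gamma+10q$. There are $d-2\gamma$ steps beyond two per edge. So the number of steps touching a special vertex is at most

$$2(6\gamma+10q)+d-2\gamma\le6d+20q.$$

Record the position and both labels of each such step. This record determines the shape. Indeed, an unrecorded step starts where the preceding step ended. If that vertex has been left before, the step repeats its only outgoing edge. Otherwise the edge is new, and its head is a new vertex, because the head is not special. There are consequently at most $(N^3+1)^{6d+20q}\le N^{24d+80q}$ shapes with a given $d$.

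For one shape, choose a spanning tree. Bound the factor of an edge used $k$ times by $v_{ij}\alpha^{k-2}$ on the tree and by $\alpha^k$ elsewhere. Summing the indices from the leaves to the pinned vertex gives at most $\alpha^d(1+O_\prec(\mu_*))^h\le2\alpha^d$. If $\gamma\ge1$, bounding one non-tree edge by $v_*\alpha^{k-2}$ gives $2v_*\alpha^{d-2}$ instead. Since $N^{24}\alpha\le1/2$, summing over $d$ proves both claims. ∎

### 2. Powers of the fluctuation

Let $k_*=\lceil\ell^4\rceil$. A *word* is a matrix $\omega=(Y^\top)^kY^l$ or $\omega=Y^k(Y^\top)^l$ with $0\le k,l\le k_*$.

**Lemma 2.** *Uniformly over words and deterministic vectors $b,b'$:*

1. *$\|\omega\|\prec1$ and $\|\omega b\|_\infty\prec\|b\|_\infty$.*
2. *$\|\mathbb E\omega\|\prec1/n$ if $k\ne l$, and $\|\mathbb E\omega-I\|\prec\mu_*$ if $k=l$.*
3. *$|\langle b',(\omega-\mathbb E\omega)b\rangle|\prec|b'|\min(\|b\|_\infty,\,|b|/\sqrt m)$.*
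4. *$\|Q^\top(\omega-\mathbb E\omega)Q\|\prec\mu$.*

*Proof.* We prove the random bounds in $L^{2p}$ with $p=\lceil A\ell\rceil$, for arbitrary $A\ge1$ and with a power of $\ell$ that does not depend on $A$. Such bounds are preserved by products and by maxima over polynomially many terms. They imply $\prec$ by Markov's inequality.

*Item 1.* Both $\operatorname{tr}(\omega\omega^\top)^p$ and $(\omega b)_i^{2p}$ expand into connected families of at most $4p$ walks, with transposed blocks read backwards. Lemma 1 bounds their expectations by $4nN^{320p}$ and $4N^{320p}\|b\|_\infty^{2p}$. Take $2p$-th roots.

*Item 2.* Assume $k+l\ge1$. By symmetry take $\omega=(Y^\top)^kY^l$, whose entries are sums over two walks with a common start. By Lemma 1, families with a cycle contribute a matrix whose absolute row and column sums are $\prec1/n$. Its norm is therefore $\prec1/n$.

On a tree, a directed walk cannot repeat an edge. The two walks must then be the same self-avoiding walk, so $k=l$. These terms form a diagonal matrix. Each step contributes a column sum of $(v_{ij})$, less at most $k_*v_*$ for self-avoidance, so the entries are $1+O_\prec(\mu_*)$.

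*Items 3 and 4.* Let $X=B'^\top\omega B$ for deterministic $B,B'$. Let $Y^{ij}=Y+z_{ij}e_ie_j^\top$ be the result of resampling one entry from an independent copy of $Y$. Telescoping over the letters gives

$$\omega(Y^{ij})-\omega(Y)=z_{ij}\sum_s\omega_{<s}(Y)\,e_ie_j^\top\,\omega_{>s}(Y^{ij}),$$

with $e_i$ and $e_j$ exchanged at transposed letters. All subwords are words. Apply Cauchy–Schwarz in $s$, use $\sum_ie_ie_i^\top=I$, and apply item 1 to get

$$\Big\|\sum_{ij}(X^{ij}-X)(X^{ij}-X)^\top\Big\|\prec\|B'\|^2\,\Theta(B),\qquad\Theta(B)=\max_{s,i}\sum_jz_{ij}^2\,\big|e_j^\top\omega_{>s}(Y^{ij})B\big|^2.$$

Again the roles of $i$ and $j$ are exchanged at transposed letters.

The row and column sums of $(z_{ij}^2)$ are $\prec1$ because $\|Y\|\prec1$. Item 1 now gives $\Theta(b)\prec\|b\|_\infty^2$. Applied to each column of $Q$, it gives $\Theta(Q)\prec\mu^2$. We also have $z_{ij}^2\prec1/m$ and $\|\omega_{>s}(Y^{ij})-\omega_{>s}(Y)\|\prec m^{-1/2}$, so $\Theta(b)\prec|b|^2/m$.

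For $B=B'=Q$, the variance on the other side is bounded by transposing the word. The Efron–Stein inequality, with Jensen's inequality to remove the conditional expectation, proves both items. ∎

### 3. The resolvent

Put $s=\sqrt\theta+\ell^{-2}$, $R(w)=(w-\sqrt\theta\,Y+\Delta)^{-1}$ and $\mathring R=R(w)-I/w$.

**Lemma 3.** *The following hold simultaneously for all complex $|w|\ge s$, for any deterministic vector $b$ and $n\times m$ matrix $B$, and also with $R$ transposed:*

$$\|wR\|\prec1,\qquad\|Q^\top\mathring RQ\|\prec\mu,\qquad\max_{ij}|\mathring R_{ij}|\prec\mu_*,\tag{B1}$$

$$|Q^\top\mathring Rb|\prec\mu|b|,\qquad|B^\top\mathring Rb|\prec\|B\|\sqrt m\,\|b\|_\infty.\tag{B2}$$

*In particular $|Q^\top Re_j|\prec\mu$. If $\theta<1$, then $R_1=R(1)$ satisfies*

$$Q^\top R_1^\top R_1Q=\frac{I}{1-\theta}+O_\prec(\mu_*),\qquad Q^\top R_1R_1^\top Q=\frac{I}{1-\theta}+O_\prec(\mu_*).\tag{B3}$$

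*Proof.* First omit $\Delta$ and expand $R=\sum_kw^{-k-1}\theta^{k/2}Y^k$. By Lemma 2 and submultiplicativity, $\|Y^k\|\le\ell^{C(1+k/k_*)}$ for all $k$ with high probability. The terms with $k>k_*$ therefore sum to at most $e^{-\Omega(\ell^2)}$. Apply Lemma 2 to the remaining terms, one coordinate at a time for (B2). In (B3) the terms with equal powers give $\sum_k\theta^k$.

Restoring $\Delta$ changes $wR$ by $O_\prec(\mu^2)$. This is within every stated error, since $\mu^2|b|\le\sqrt m\,\|b\|_\infty$. ∎

As usual for low-rank perturbations [16], we now use the Woodbury identity:

$$(w-J)^{-1}=R+RQMQ^\top R,\qquad M=(I-Q^\top RQ)^{-1}=\big[(1-1/w)I+O_\prec(\mu)\big]^{-1}.\tag{B4}$$

It is valid whenever $|w|\ge s$ and $|1-1/w|$ exceeds the error term.

## Appendix C: Pattern completion

### 1. Reading out a cue

Let $y=Ux$ and $\psi=\phi+\sigma^2$. By (A1), the cues are

$$h^{\rm ct}=\phi y+\nu,\qquad h^{\rm ip}=(1-\phi)y-\nu'.$$

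Given $(U,\hat J,x)$, the vectors $\nu$ and $\nu'$ have the same law, and they are equal if $\sigma=0$. The coordinates of $\nu$ are conditionally independent and centered, with

$$\mathbb E\nu_j^2=\frac Sn\Big[f^2\Big(1-\frac Sn\Big)y_j^2+f(1-f)|x|^2\Big]+\sigma^2\prec\psi,\qquad\mathbb E\nu_j^4\prec\phi+\sigma^4\le\frac{2\psi^2}{\phi}.\tag{C1}$$

**Lemma 4.** *Let $L$ be a real matrix determined by $(U,\hat J)$, with columns $l_1,\dots,l_n$. Put $d=\|L\|_F^2$. Suppose $d\ge m/2$, $\|L\|\prec1$ and $\max_j|l_j|^2\prec d/n$. Then*

$$|L\nu|^2=(1+o(1))\,\psi d,\qquad\langle b,L\nu\rangle=o\big(|b|\sqrt{\psi d}\big)$$

*for every $b$ determined by $(U,\hat J,x)$.*

*Proof.* The matrix $\Gamma=\sum_j|l_j|^2u_ju_j^\top$ has trace $(1+o(1))md$ and norm $\prec d$. Over the choice of $x$, the sum $\sum_j|l_j|^2y_j^2=x^\top\Gamma x$ thus has mean $(1+o(1))d$ and variance $\prec d^2/m$. By (C1), the conditional mean of $|L\nu|^2$ is $(1+o(1))\psi d$. Its conditional variance is at most

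$$\sum_j\mathbb E\nu_j^4\,|l_j|^4+2\max_j(\mathbb E\nu_j^2)^2\,\|L^\top L\|_F^2\prec(\psi d)^2\Big(\frac1{fS}+\frac1d\Big).$$

Also $\mathbb E\langle b,L\nu\rangle^2\prec\psi|b|^2$. Chebyshev's inequality proves both claims. ∎

**Lemma 5.** *Suppose $F=BL+\mathcal E$, where $B$ is $n\times m$, $L$ is $m\times n$, and all are determined by $(U,\hat J)$. Suppose that for a constant $\chi\ge1$, in operator norm,*

$$B^\top B=\chi I+o(1),\qquad LL^\top=\chi I+o(1),\qquad LQ=I+o(1),\qquad\mathcal EQ=o(1).$$

*Suppose also that $\max_j|Le_j|\prec\mu$ and $\|\mathcal E\|_F^2=o(m)$. Then*

$$\cos(Fh^{\rm ip},Fh^{\rm ct})=\Big[1+\frac{\chi\psi m}{\phi^2n}\Big]^{-1/2}+o(1).$$

*Proof.* We have $Fy=\sqrt n\,(Bx+o(1))$. Averaging (C1) over $x$ gives $\mathbb E|\mathcal E\nu|^2\le2\psi\|\mathcal E\|_F^2=o(\psi m)$. By Lemma 4, the vector $\zeta=L\nu$ satisfies $|\zeta|^2=(1+o(1))\chi\psi m$ and $\cos(x,\zeta)=o(1)$. The same estimates hold for $\nu'$, and $\psi m=o(n)$. Hence

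$$Fh^{\rm ip}=\sqrt n\,(Bx+o(1)),\qquad Fh^{\rm ct}=B(\phi\sqrt n\,x+\zeta)+o\big(\phi\sqrt n+\sqrt{\psi m}\big).$$

The claim follows because $B$ asymptotically preserves angles and $|x|\to1$. ∎

Cosines are bounded, so a limit in probability for the cosine is also a limit in probability for its trial average $a$.

### 2. Proof of Theorem 1

Write

$$F=e^{t(J-I)}=\frac1{2\pi i}\oint e^{t(w-1)}(w-J)^{-1}\,dw.$$

(a) By (B4), the circles $|w|=s$ and $|w-1|=\ell^{-2}$ enclose the spectrum. The first contributes a matrix of norm $\prec e^{-t(1-\sqrt\theta)}\le\mu^2$.

On the second circle, $|e^{t(w-1)}|\le e$ and $M=\frac{w}{w-1}I+O_\prec(\mu)$. Since $R$ is analytic inside it, the main terms integrate to $R_1QQ^\top R_1$. By Lemma 3, the remainder has norm $\prec\mu$ and columns of norm $\prec\mu^2$. Therefore

$$F=R_1Q\,Q^\top R_1+\mathcal E,\qquad\|\mathcal E\|\prec\mu,\qquad\|\mathcal E\|_F\prec\mu\sqrt m.$$

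By Lemma 3, the hypotheses of Lemma 5 hold with $B=R_1Q$, $L=Q^\top R_1$ and $\chi=1/(1-\theta)$. This proves (4).

Moreover $\|H\|\prec\sqrt S+\sqrt m$, so $FW=F(U-H)=\sqrt n\,(R_1Q+o(1))$ in operator norm. The singular values follow from (B3).

(b) Now $M$ is bounded on $|w|\ge s>1$, so the circle $|w|=s$ encloses the spectrum. With $u=t\sqrt\theta$, equation (B4) gives

$$\|F\|\prec e^{u-t},\qquad\|F-e^{-t}e^{uY}\|_F\prec\sqrt m\,e^{u-t}.$$

Lemma 2 gives $n^{-1}\operatorname{tr}\big((Y^\top)^kY^l\big)=\delta_{kl}+O_\prec(\mu_*)$. Powers above $k_*$ are negligible because $u=O(\ell^2)$. Thus, with high probability,

$$\frac1n\|e^{uY}\|_F^2=\sum_{k\le k_*}\frac{u^{2k}}{k!^2}+O_\prec(\mu_*)\,e^{2u}\ge\frac{e^{2u}}{4k_*},$$

where the last step is Cauchy–Schwarz. The rescaled matrix $L=\sqrt n\,F/\|F\|_F$ therefore has $\|L\|\prec1$, and Lemma 4 applies with $d=n$.

Up to their common scale, the responses are $r^{\rm ct}=L\nu+\phi Ly$ and $r^{\rm ip}=b-L\nu$, where $b=(1-\phi)Ly$. We have $|\phi Ly|\prec\phi\sqrt n$, which is negligible against $|L\nu|=(1+o(1))\sqrt{\phi n}$. Lemma 4 also gives $\cos(b,L\nu)=o(1)$. Hence

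$$\cos(r^{\rm ip},r^{\rm ct})=-\frac{|L\nu|}{\sqrt{|b|^2+|L\nu|^2}}+o(1)\le o(1).\qquad∎$$

## Appendix D: The steady state

### 1. Restriction to senders and receivers

Suppose a fixed matrix $B$ has between $n/2$ and $n$ columns, and $D$ selects a uniformly random set of at most $2S$ of them. With high probability, this set can be coupled inside one that keeps each column independently with probability $8S/n$. Matrix Chernoff then gives

$$\|BD\|\prec\kappa\|B\|+\max_j|Be_j|.$$

Together with Lemma 3, this yields

$$\|Q^\top RD\|\prec\kappa+\mu,\qquad\|E^\top RQ\|\prec\kappa+\mu,\qquad\|E^\top RD\|\prec\kappa+\mu_*.\tag{D1}$$

For the last bound, note that $E^\top D=0$, so $R$ can be replaced by $\mathring R$. Restrict each column of $\mathring R$ to the senders. Then condition on the senders and restrict to the receivers, which are uniform among the remaining neurons. The bounds hold simultaneously for $|w|\ge s$ by a net argument, since $R$ has Lipschitz constant $\prec1$ as a function of $1/w$.

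### 2. Proof of Theorem 2(a)

Put $\delta=\ell^{-C_0}$. By (6), each of $\mu/\epsilon$, $\kappa^2/\epsilon$ and $\epsilon/\kappa$ is at most $\delta$. The powers of $\ell$ hidden in $\prec$ do not depend on $C_0$. We choose $C_0$ so large that the $O_\prec(\delta)$ terms below are $o(1)$.

*Stability.* For $\operatorname{Re}z\ge0$, put $w=(1+z)/g$ and $\Lambda=(1+z-gJ)^{-1}=g^{-1}(w-J)^{-1}$. Then $|1-1/w|\ge\epsilon$, so $\|M\|\le2/\epsilon$. By (B4) and (D1),

$$\|E^\top\Lambda D\|\prec\kappa+\mu_*+\kappa^2/\epsilon\prec\delta.\tag{D2}$$

An eigenvector of (2) with eigenvalue $z/\tau$ would satisfy $r_B=\sqrt f\,\Lambda_BD_BE_A^\top r_A$, and the same equation with the sides exchanged. By (D2), $|E_B^\top r_B|\le\frac12|E_A^\top r_A|\le\frac14|E_B^\top r_B|$. Both sender vectors vanish, and hence so does the eigenvector. The circuit is stable.

*Responses.* Now take $z=0$ and $R=R(1/g)$. Then $\epsilon M=I+O_\prec(\delta)$, and (B4) gives $(w-J)^{-1}Q=RQM$. Also $W=\sqrt n\,Q-DD^\top H$ with $\|H\|\prec\kappa\sqrt n$. Using (D1) and (D2), we obtain

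$$\begin{aligned}\epsilon\Lambda D&=RQQ^\top RD+O_\prec(\delta\kappa),\\ \epsilon\Lambda W&=\sqrt n\,\big(RQ+O_\prec(\delta)\big),\\ \epsilon E^\top\Lambda W&=\sqrt n\,\big(E^\top RQ+O_\prec(\delta\kappa)\big).\end{aligned}\tag{D3}$$

Let $p=E^\top r$ denote the sender activities. The fixed point satisfies

$$r_B=\Lambda_B(W_Bx_B+\sqrt f\,D_Bp_A),$$

and likewise for $r_A$. Fix a unit odor $x$.

Under ipsilateral stimulation, (D2) and (D3) give $|p_A|\le|p_B|\prec\kappa\sqrt n/\epsilon$. Since $\|\Lambda D\|\prec\kappa/\epsilon$ and $\kappa^2/\epsilon\le\delta$,

$$\epsilon\,r^{\rm ip}=\sqrt n\,\big(R_BQ_Bx+O_\prec(\delta)\big).\tag{D4}$$

Under contralateral stimulation they give $\epsilon p_A=\sqrt n\,(E_A^\top R_AQ_Ax+O_\prec(\delta\kappa))$. Set $b=G_{BA}R_AQ_Ax$, so that $|b|\prec\kappa$. Then

$$\epsilon^2r^{\rm ct}=\sqrt n\,\big(R_BQ_B\,Q_B^\top R_Bb+O_\prec(\delta\kappa^2)\big).$$

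We evaluate $Q_B^\top R_Bb$ in three steps.

1. The vector $b$ does not depend on the mask of side B. The first bound in (B2) gives $Q_B^\top R_Bb=gQ_B^\top b+O_\prec(\mu\kappa)$.
2. We have $\|G_{BA}^\top Q_B\|\prec\kappa$ and $\|Q_Ax\|_\infty\prec n^{-1/2}$. The second bound in (B2), on side A, gives $Q_B^\top b=gQ_B^\top G_{BA}Q_Ax+O_\prec(\mu\kappa)$.
3. By (A1) and Gaussian sample-covariance concentration, $Q_B^\top G_{BA}Q_A=U_B^\top H_B/n=\phi I+O_\prec(\mu\kappa)$.

Since $\mu\le\delta\kappa$ and $\phi=f\kappa^2$, it follows that

$$\epsilon^2r^{\rm ct}=\phi\sqrt n\,\big(R_BQ_Bx+O_\prec(\delta)\big).\tag{D5}$$

Finally $R=R_1+O_\prec(\epsilon)$, so $|R_BQ_Bx|^2\to1/(1-\theta)$ by (B3). Equations (D4) and (D5) prove the relation between the responses.

Equation (D5) holds for all $m$ basis odors simultaneously. Combining it with $Q^\top R_1Q=I+o(1)$, (B3) and $W=\sqrt n\,(Q+o(1))$ gives $\cos(V_B,W_B)\to\sqrt{1-\theta}$. ∎

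### 3. Proof of Theorem 2(b)

Here $|w|\ge1/g>s>1$, so $M$ is bounded, $\|\Lambda\|\prec1$ and $\|E^\top\Lambda D\|\prec\kappa+\mu_*$. Stability follows as before.

At $z=0$ we also have $\|\Lambda^{-1}\|\prec1$. On side B, the fixed-point equations give

$$r^{\rm ip}=\Lambda Ux+O_\prec\big((\kappa+\mu_*)\sqrt n\big),\qquad r^{\rm ct}=\Lambda Dp$$

for some vector $p$. The vector $v=\Lambda^\top\Lambda Ux$ is independent of the receivers, so $\mathbb E\big[|D^\top v|^2\mid v\big]=\kappa^2|v|^2$. Since $|\cos(\Lambda Ux,\Lambda Dp)|\prec|D^\top v|/\sqrt n$ and $|v|\prec\sqrt n$, Markov's inequality shows that the cosine tends to zero. ∎

## Appendix E: Proof of Theorem 3

Condition on a $U$ satisfying (A2). Let $N_i$ be the presynaptic set of neuron $i$, and write $C_N=\sum_{j\in N}u_ju_j^\top$. Call $N$ *good* if $C_N\succeq KI/2$. By matrix Chernoff, all $N_i$ are good with probability at least $1-nm\,e^{-\Omega(K/m)}\to1$.

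*Convergence.* The minimum-norm solution of $JU=U$ on the mask is

$$J_{ij}=u_i^\top C_{N_i}^{-1}u_j\qquad(j\in N_i).\tag{E1}$$

Under (7), the difference $e$ between row $i$ and this solution stays in the column space of the submatrix $U_{N_i}$. A step replaces $e$ by $e-\eta\langle e,v\rangle v$, where $v=U_{N_i}x$. If $\eta|v|^2\le1$ almost surely, $|e|^2$ decreases by at least $\eta\langle e,v\rangle^2$. The matrix $\mathbb E\,vv^\top$ is positive definite on that column space. Hence $\mathbb E|e|^2$ decays geometrically, and $e\to0$ almost surely.

*The remaining modes.* Let $P$ be the orthogonal projector onto the column space of $U$, and let $Z=J(I-P)$. Then $J=P+Z$ and $ZP=0$.

Let $z_i$ be row $i$ of $Z$, set to zero if $N_i$ is not good. These rows are independent, and $|z_i|^2\le4m/K$ by (E1). Let $N$ contain each index independently with probability $K/n$. Then $N_i$ has the law of $N$ conditioned on $i\notin N$, an event of probability at least $1/2$.

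For a unit vector $v$ with $U^\top v=0$, the sum $b_N=\sum_{j\in N}v_ju_j$ is centered and has $\mathbb E|b_N|^2\le2Km/n$. Therefore

$$\sum_i\mathbb E\langle z_i,v\rangle^2\le2\,\mathbb E\big[|UC_N^{-1}b_N|^2;\ N\text{ good}\big]\le2\cdot2n\cdot\frac4{K^2}\cdot\frac{2Km}n=\frac{32m}K.$$

Matrix Chernoff gives $\|Z\|^2=O(m\ell/K)=o(1)$.

*Alignment.* Put $\Pi=P(I-Z)^{-1}$. From $ZP=0$ we get $J^k=\Pi+(I-\Pi)Z^k$, and so

$$F=e^{t(J-I)}=\Pi+(I-\Pi)e^{t(Z-I)}.$$

The matrix $\Pi-QQ^\top$ has rank at most $m$ and norm $o(1)$. The last term has Frobenius norm $O(\sqrt n\,e^{-t/2})=o(\sqrt m)$. Also $FQ=Q$. Lemma 5 thus applies with $B=Q$, $L=Q^\top$ and $\chi=1$, and gives the formula for white test odors.

For an orthogonal matrix $O$, replacing $(W_A,W_B,x)$ by $(W_AO,W_BO,O^\top x)$ changes neither (E1) nor the responses. The noise-free cosine therefore has the same law for every fixed nonzero $x$. This proves the formula for all test distributions. ∎

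## Appendix F: Proof of Theorem 4

*Crossing synapses.* If $I-\mathcal J_{BB}$ is invertible, then $V_B=(I-\mathcal J_{BB})^{-1}\mathcal J_{BA}V_A$ has rank at most $S$. The same holds in general, by replacing $\mathcal J$ with $\lambda\mathcal J$ and letting $\lambda\to1$. Hence

$$\cos^2(V_B,W_B)\le S\,\|W_B\|^2/\|W_B\|_F^2=(1+o(1))S/m.$$

*All synapses.* Put $N=nm$. Let $\mathcal C\subset\mathbb C^N$ be the Zariski closure of the set of matrices $\lambda V_B(\mathcal J)$, with complex parameters $(\mathcal J,\lambda)\in\mathbb C^{T+1}$. It is an irreducible cone of dimension $d\le\min(T+1,N)$, and it does not depend on $W_B$. We may assume $d\ge1$.

We first show that

$$\deg\mathcal C\le\binom{2N}{d}.\tag{F1}$$

A generic affine subspace $\mathcal A$ of codimension $d$ meets $\mathcal C$ in $\deg\mathcal C$ points. Over each of them the parameters form a nonempty fiber of pure dimension $T+1-d$. A generic $d$-dimensional affine slice of parameter space meets each of these fibers in a nonempty finite set.

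Each of the $\deg\mathcal C$ points thus gives an isolated solution of (8), with its right side multiplied by $\lambda$. The unknowns form two groups: $d$ coordinates on the slice, and $2N-d$ coordinates for $(V_A,V_B)$ with $V_B\in\mathcal A$. Each of the $2N$ equations has degree at most one in each group. By the bihomogeneous Bézout theorem [17], such a system has at most $\binom{2N}{d}$ isolated solutions. This proves (F1).

We next use two classical facts [18], with volumes measured in units of the volume of the unit ball of $\mathbb C^d$.

- The part of the cone $\mathcal C$ within distance $R$ of the origin has $2d$-dimensional volume $(\deg\mathcal C)R^{2d}$.
- The part within distance $\rho$ of any point of $\mathcal C$ has volume at least $\rho^{2d}$ (Lelong's inequality).

Compare volumes of disjoint balls of radius $\varepsilon/2$, with $\varepsilon\le1$. This shows that the real unit vectors of $\mathcal C$ have an $\varepsilon$-net $\mathcal M$ with

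$$|\mathcal M|\le\binom{2N}{d}\left(\frac3\varepsilon\right)^{2d}.$$

Take $\varepsilon=\sqrt{T/N}$. Since $d\le2T$, we get $\log|\mathcal M|\le C'T\log(2N/T)$ with $C'$ absolute.

The direction of $W_B$ is uniform on the sphere, so $\mathbb P(|\cos(v,W_B)|>u)\le2e^{-Nu^2/2}$ for each fixed real unit vector $v$. By a union bound, with probability at least $1-e^{-T}$, every choice of real weights satisfies

$$|\cos(V_B,W_B)|\le\varepsilon+\sqrt{\frac{2\big(\log(2|\mathcal M|)+T\big)}{N}}.$$

Squaring gives the second bound of the theorem. ∎
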